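\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,cite}

\begin{document}

\begin{center}
{\huge\textbf{A short proof of the robustness threshold for group reciprocity}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{When people are judged by their group, outsiders respond to a
deviant only through the change she makes to the group's average behavior. We
take that change as the single variable in the invasion analysis of Stewart and
Raihani's model of stereotyping. Their classification of the linear strategies
that resist invasion then follows from one short identity.}

\bigskip

\noindent\textbf{Stewart and Raihani studied an infinitely repeated donation game
in which players respond linearly to the average help they receive from a
stereotype group. Their main analytical result concerns invasion by a single
mutant under imitation. Cooperative strategies resist invasion above a threshold
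slope, non-cooperative strategies resist below it, and no other strategies resist.
Their proof solves a system of equations for the rates of cooperation and then
factorizes the payoff difference in four separate cases. Here we give a proof that
needs neither step. We show that the mutant's advantage is the shift she causes
in her group's mean rate of cooperation, multiplied by a quadratic in the
resident's slope. This yields the whole classification, with the exact threshold,
for every group size. We also show that a resident whose slope equals the threshold
is neutral against every mutant, and that a linear resident which no linear mutant
can invade cannot be invaded by a single mutant of any kind.}

\section*{Introduction}

Reciprocity is harder to sustain when it is aimed at a group, because the
response to one defector is spread over everyone who shares her stereotype.
Stewart and Raihani \cite{SR} made this precise by determining which strategies of
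group reciprocity are evolutionarily robust, in the sense that selection favors no
mutant against them \cite{SP}. The resulting threshold is the basis of their
account of stereotype warmth and judgement bias.

Their derivation reduces a Markov chain to three coupled equations, and solves
these as rational functions of the group size and four strategy parameters. The
solutions are then substituted into the payoffs and factorized, once for each of
four pairings of resident and invader. We know of no other proof of the result.

Related games suggest that less should be needed. For two players the threshold
goes back to Nowak and Sigmund \cite{NS}, and it is well known that simple
strategies can impose linear constraints on any opponent \cite{BNS,PD,Akin}. The
arguments closest to ours are those of Schmid et al.\ \cite{Schmid} and Pal et
al.\ \cite{Pal}, for direct, indirect and generalized reciprocity. They show that a
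deviator's payoff is linear in her cooperation, and read off the equilibria from
the sign of the coefficient. Lesigang et al.\ \cite{LHG} use a similar linearity to
find all symmetric reactive equilibria of two-player additive games. These results
concern Nash equilibria of other games. They do not cover the present problem, in
which a mutant is also compared with group-mates whose payoffs she has changed.

In this paper we combine the linearity idea with a choice of variable that removes
the algebra. We describe the mutant by her effect on the mean behavior of her
group. Each rate of cooperation is then obtained directly from the previous ones,
and a single calculation covers every resident and every mutant. The proof uses no
result from the papers cited above.

\section*{Results}

We first describe the model of \cite{SR} and then state the classification. All
proofs are in the Methods. Equation numbers attributed to \cite{SR} refer to the
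2022 preprint.

\medskip
\noindent\textbf{The game between groups:}
There are $G\geq2$ groups of $n\geq1$ players. In every round each player decides,
for each member of every other group, whether to pay a cost $C$ to give that person
a benefit $B$, where $B>C>0$. A player who was helped by $k$ members of a group in
one round helps each of its members in the next round with probability $p(k/n)$,
where
\begin{equation}\label{strategy}
p(v)=r+sv,\qquad 0\leq r\leq1,\quad 0\leq r+s\leq1 .
\end{equation}
Thus $|s|\leq1$, and each of the slopes $s=\pm1$ belongs to just one strategy.
Payoffs are long-run averages, per round and per partner.

Two groups that both use $p$ help each other at a long-run rate $c$ satisfying
$p(c)=c$. We call $p$ \emph{cooperative} if $c=1$ and \emph{non-cooperative} if
$c=0$. When $s<1$ we have $c=r/(1-s)$, so these are the conditions $r+s=1$ and
$r=0$ of \cite{SR}. For Tit-for-Tat ($r=0$, $s=1$) the value of $c$ depends on the
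opening move or on noise. Our results hold whichever $c\in[0,1]$ it is assigned.

\medskip
\noindent\textbf{Invasion by a mutant:}
Suppose that everyone uses $p$ except one member of a focal group, who uses a
different strategy $q(v)=r_m+s_mv$ of the same form. Let $y$ be the rate at which
this mutant helps outsiders, $x$ the rate at which her group-mates do so, and $z$
the rate at which outsiders help the focal group. The payoffs to the mutant, to her
group-mates, and to residents in games between other groups are
\[
\pi_m=Bz-Cy,\qquad \pi_r=Bz-Cx,\qquad \pi^\dagger_r=(B-C)c .
\]
Players imitate other groups at rate $\alpha>0$, which gives out-group payoffs the
weight
\[
\theta=\frac{\alpha G}{n-1+\alpha G}\in(0,1]
\]
(written $1-\gamma$ in \cite{SR}). The mutant's advantage is
\begin{equation}\label{advantage}
\Delta=\pi_m-\left[(1-\theta)\pi_r+\theta\pi_r^\dagger\right].
\end{equation}
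She \emph{invades} if $\Delta>0$, is \emph{neutral} if $\Delta=0$, and is
\emph{selected against} if $\Delta<0$. This is the criterion in Eqs.~21--23 of
\cite{SR}. A resident is \emph{robust} if no mutant invades. We say that it
\emph{resists invasion} if, in addition, some mutant is selected against.

\medskip
\noindent\textbf{Classification of robust strategies:}
The threshold slope is $s_*=C/B$ when $n=1$, and otherwise
\begin{equation}\label{threshold}
s_*=\frac{-\theta B+\sqrt{\theta^2B^2+4C^2n(n-\theta)}}{2C(n-\theta)} .
\end{equation}

\medskip
\noindent\textbf{Theorem.} \emph{In the model above $0<s_*<1$, and for any two
different strategies $p$ and $q$ of the form in Eq.~\ref{strategy},}
\begin{equation}\label{sign}
\operatorname{sign}\Delta=\operatorname{sign}\left[(s-s_*)\,(q(c)-c)\right].
\end{equation}
\emph{In particular:}
\begin{enumerate}
\item[(i)] \emph{Against a cooperative resident, mutants with $r_m+s_m=1$ are
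neutral. All others are selected against if $s>s_*$, and invade if $s<s_*$.}
\item[(ii)] \emph{Against a non-cooperative resident, mutants with $r_m=0$ are
neutral. All others are selected against if $s<s_*$, and invade if $s>s_*$.}
\item[(iii)] \emph{Any other resident is invaded by always-cooperate if $s>s_*$,
and by always-defect if $s<s_*$.}
\item[(iv)] \emph{If $s=s_*$, every mutant is neutral.}
\item[(v)] \emph{Every resident has a neutral mutant, so there is no strict
evolutionarily stable strategy.}
\end{enumerate}

The strategies that resist invasion are therefore exactly the cooperative ones with
$s>s_*$ and the non-cooperative ones with $s<s_*$. This is the result of \cite{SR}.
In each of the two classes the slope ranges from $0$ to $1$. If it is drawn
uniformly, a cooperative strategy is robust with probability $\rho=1-s_*$, which is
Eq.~30 of \cite{SR}, and a non-cooperative strategy is robust with probability
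$1-\rho$. As $n\to\infty$ with $B/C$ fixed and $\alpha G$ bounded,
\begin{equation}\label{large}
\rho=\frac{\alpha G}{2n^2}\left(\frac BC-1\right)\left(1+O(1/n)\right).
\end{equation}

\medskip
\noindent\textbf{Residents at the threshold:}
Part (iv) qualifies the assertion in \cite{SR} that every strategy with $0<c<1$ can
be invaded. Those with $s=s_*$ are robust, although they select against nobody.
They are the analogue of the equalizers of two-player games \cite{BNS}. For example,
if $n=2$, $\alpha G=1$, $B=4$ and $C=1$, then $s_*=2/3$. The resident with $r=1/6$
and $s=2/3$ cooperates half of the time, and no mutant has an advantage over it.

\medskip
\noindent\textbf{Mutants with longer memory:}
A robust resident remains robust when the single mutant may use any strategy at
all, including one that remembers the whole game or treats each outsider
differently. If her long-run averages do not converge, this holds for each of their
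limit points.

\section*{Discussion}

The proof shows where the threshold comes from. Suppose a mutant raises her group's
mean rate of helping by $u$. Outsiders raise theirs by $su$, and her group-mates
answer by raising theirs by $s^2u$. The remaining shift in the mean, $(1-s^2)u$,
must be supplied by the mutant alone, so she pays $Cn(1-s^2)u$ more than her
group-mates do. Each of them gains $(Bs-Cs^2)u$ relative to other groups, and
imitation gives this gain the weight $\theta$. The threshold is the slope at which
the weighted gain equals her extra cost. The decline of $\rho$ as $1/n^2$ has one
factor of $n$ from that cost and one from $\theta$.

We have treated the exact invasion analysis of \cite{SR}. That paper goes on to
approximate the long-term frequency of cooperation, using $\rho$ and a numerically
fitted constant, and builds its study of social circles on the approximation. We
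make no claim about those further steps.

\section*{Methods}

We derive the equations for the rates of helping, prove the theorem, and then deduce
the remaining statements.

\medskip
\noindent\textbf{Rates of helping:}
Let $y_t$ be the expected fraction of outsiders whom the mutant helps in round $t$,
and let $x_t$ be the same quantity averaged over her group-mates. The mean for the
focal group is $w_t=x_t+(y_t-x_t)/n$. Let $z_t$ be the expected fraction of outsiders
who help a given member of the focal group. It is the same for every member, since
outsiders treat them alike.

Averaged over outsiders, the expected fraction $k/n$ of the focal group that helped
them is $w_t$. For a member of the focal group, the expected value of $k/n$ averaged
over the other groups is $z_t$. Linear strategies commute with averaging, so
$z_{t+1}=p(w_t)$, $x_{t+1}=p(z_t)$ and $y_{t+1}=q(z_t)$. (If $n=1$, then $x$ has
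weight zero in both $w$ and $\Delta$, and we let the second equation define it.)
Averages over the first $T$ rounds satisfy the same equations with error at most
$1/T$. Any limit point of these averages therefore satisfies
\begin{equation}\label{rates}
z=p(w),\qquad x=p(z),\qquad y-x=n(w-x),\qquad y=q(z).
\end{equation}
These are Eqs.~13--15 of \cite{SR}, expressed per partner. Eqs.~\ref{echo} and
\ref{shift} below show that they have only one solution, so the averages converge.
The same averaging for two resident groups gives $c=p(c)$.

\medskip
\noindent\textbf{Proof of the theorem:}
Put $u=w-c$. Since $p(c+v)=c+sv$, the first three relations in Eq.~\ref{rates} read
\begin{equation}\label{echo}
z=c+su,\qquad x=c+s^2u,\qquad y-x=n(1-s^2)u .
\end{equation}
Hence
\begin{equation}\label{identity}
\Delta=\theta(\pi_r-\pi_r^\dagger)-C(y-x)
=\underbrace{\left[\theta(Bs-Cs^2)-Cn(1-s^2)\right]}_{Q(s)}\,u .
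\end{equation}
It remains to find the signs of the two factors.

The polynomial $Q(s)=C(n-\theta)s^2+\theta Bs-Cn$ is convex. It is negative at $-1$
and $0$, where its values are $-\theta(B+C)$ and $-Cn$, and positive at $1$, where
its value is $\theta(B-C)$. So it has exactly one zero in $[-1,1]$. That zero lies in
$(0,1)$ and is the number $s_*$ defined above. Thus $Q(s)$ has the sign of $s-s_*$.

The last relation in Eq.~\ref{rates} reads $y=q(c)+s_msu$. Comparing this with
Eq.~\ref{echo} gives
\begin{equation}\label{shift}
q(c)-c=\underbrace{\left[(n-1)(1-s^2)+(1-ss_m)\right]}_{D}\,u .
\end{equation}
Both terms of $D$ are non-negative. The second vanishes only if $s=s_m=\pm1$, which
would force $q=p$. Thus $u$ has the sign of $q(c)-c$, and Eq.~\ref{sign} is proved.

Part (i) is the case $c=1$, where $q(c)-c=r_m+s_m-1\leq0$. Part (ii) is the case
$c=0$, where $q(c)-c=r_m\geq0$. For (iii) take $q\equiv1$ or $q\equiv0$, and for (iv)
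take $s=s_*$. For (v), the strategies $q(v)=v$ and $q\equiv c$ both satisfy $q(c)=c$,
and at least one of them differs from $p$. \hfill$\square$

\medskip
\noindent\textbf{Large groups:}
The equation $Q(s_*)=0$ can be written as
\[
\rho=\frac{\theta}{n}\cdot\frac{s_*(B/C-s_*)}{1+s_*}.
\]
The second factor is at most $B/C$, and $\theta=(\alpha G/n)(1+O(1/n))$. Hence
$s_*=1-O(1/n^2)$. Inserting this in the second factor gives Eq.~\ref{large}.

\medskip
\noindent\textbf{Arbitrary mutants:}
The first three relations in Eq.~\ref{rates} do not use the mutant's strategy. So
$\Delta=Q(s)(w-c)$ holds for any mutant, at every limit point of the time averages.
By the theorem, a robust resident has $Q(s)=0$, or $Q(s)>0$ and $c=1$, or $Q(s)<0$ and
$c=0$. Since $0\leq w\leq1$, we have $\Delta\leq0$ in each case.

\medskip
\noindent\textbf{Exact advantage and limiting cases:}
Eqs.~\ref{identity} and \ref{shift} also give the size of a linear mutant's advantage,
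\begin{equation}\label{exact}
\Delta=\frac{Q(s)\,(q(c)-c)}{D}.
\end{equation}
The four expressions for $-\Delta$ in \cite{SR} (Eqs.~24, 25, 26 and 28) are the cases
$r_m=0$, $r_m+s_m=1$, $c=1$ and $c=0$. The last two are printed there with the
opposite overall sign, but the inequalities stated after them are correct.

Execution errors, which \cite{SR} assumes to be rare, need no separate analysis.
Reversing each action with probability $\varepsilon\in(0,1/2)$ replaces $p$ by
$\varepsilon+(1-2\varepsilon)p$, and likewise for $q$. These are again different
strategies of the form in Eq.~\ref{strategy}, so Eq.~\ref{exact} applies to them.
Because $D>0$, it passes to the limit $\varepsilon\to0$. In that limit $c=r/(1-s)$ if
$s<1$. For Tit-for-Tat $c=1/2$, so under vanishing noise it falls under part (iii).

Finally, Eq.~\ref{exact} remains valid when $\alpha=0$ and $n\geq2$. Then
$Q(s)=-Cn(1-s^2)$, and always-defect invades every cooperative resident with $s<1$.
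This recovers the observation in \cite{SR} that $\rho=0$ without out-group imitation.

\end{document}
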